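# RENT-OR-BUY WITH TWO PREDICTIONS: A SHORT PROOF OF OPTIMAL CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Bahncard problem when the algorithm receives two predicted inputs, one of which is correct. Anonymous (2027) showed that the optimal deterministic consistency for discount factor $\beta\in[0,1]$ is

$$R^*(\beta)=\beta+\frac{1-\beta}{2}\left(\sqrt{\beta^2+2\beta+5}+1-\beta\right).$$

We give a shorter, self-contained proof. Until the predictions diverge, our algorithm either copies one of the two offline optima or buys nothing. If all three options had ratio above $R^*(\beta)$, a single chain of inequalities would give a contradiction. The matching lower bound uses two trips. The same method recovers the other tight consistency bounds of that paper: $4/(3+\beta)$ for randomized Bahncard, and $\sqrt2$ and $(1+\sqrt2)/2$ for deterministic and randomized dynamic TCP acknowledgment.

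## 1 INTRODUCTION

A learning-augmented algorithm uses a forecast of its input to improve on worst-case online guarantees (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018). When there are several forecasts, even a promise that one is correct leaves a problem, because the algorithm may have to act before it can tell which one. The competitive ratio under this promise is called *consistency*. For ski rental with two predictions, Gollapudi & Panigrahi (2019) showed that the best consistency is the golden ratio for deterministic algorithms and $4/3$ for randomized ones.

Anonymous (2027) determined the corresponding constants for two recurrent rent-or-buy problems, Bahncard (Fleischer, 2001) and dynamic TCP acknowledgment (Dooly et al., 1998). Their main theorem is the formula for $R^*(\beta)$ above. Its proof passes to a residual instance, defines optimal prefix and continuation costs over a space of boundary states, and selects between two states with a tuned threshold. The analysis has three cases, the last of which needs a separate estimate on the threshold. We show that all of this can be avoided by giving the algorithm one more option: to wait.

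### 1.1 Our contributions

The constants below are due to Anonymous (2027). Our contribution is their proof.

- **Deterministic Bahncard.** We prove that the optimal consistency is $R^*(\beta)$ for every $\beta\in[0,1]$, every card duration, and with no additive term (Theorems 3 and 4). The upper bound rests on two observations. First, swapping the beginnings of the two optimal schedules costs at most one card in total, so copying an optimum can fail only when the optimal costs are small. Second, waiting can fail only when they are large. The constant $R^*(\beta)$ is the ratio at which the two failures become incompatible.
- **Deterministic TCP acknowledgment.** Swapping and waiting also give the tight bound $\sqrt2$ (Theorems 7 and 8).
- **Randomized algorithms.** Both tight randomized bounds follow from the same lemmas and the AM–GM inequality (Theorem 9).

We do not revisit the robustness–consistency tradeoffs of that paper.

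**Organization.** Section 3 fixes the model. Section 4 proves the main theorem, and Section 5 treats TCP acknowledgment. The randomized bounds are in Appendix A. No proof relies on an outside result.

## 2 RELATED WORK

**Predictions for rent-or-buy.** Bamas et al. (2020) treat both problems with a single predicted solution. Other single-prediction algorithms are due to Zhao et al. (2024) for Bahncard and Im et al. (2023) for TCP acknowledgment.

**Combining several predictors.** Paying a bounded amount to switch from one strategy to another is a standard device (Blum & Burch, 2000; Antoniadis et al., 2023). Harada et al. (2026), for example, switch between TCP experts at the price of one acknowledgment. Our swap uses the same repair.

**Two predictions.** The closest work, and the only earlier proof we know, is Anonymous (2027). From it we take the idea of following an optimal prefix until the predictions diverge, the mixing rule for randomized algorithms, and the hard instances, which for Bahncard we compress to two trips.

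Our lemmas also have antecedents there. The swap inequality is the sum of their two loss bounds $d$ and $1-d$, where $d$ is a difference of optimal prefix costs. We prove the sum directly. The first inequality of Lemma 2 corresponds to their inequality (17), which they obtain only when the cheaper prefix costs less than one. Making waiting a separate candidate removes that condition, and the case analysis with it. Our Bahncard algorithm therefore differs from their threshold rule, while having the same guarantee.

## 3 MODEL AND PRELIMINARIES

An instance is a finite sequence of events at nonnegative times. The algorithm receives two instances $P_1,P_2$ in advance. It observes the true instance online, seeing all events at a given time before acting at that time. It is *$R$-consistent* if its cost is at most $R$ times the offline optimum whenever the true instance is $P_1$ or $P_2$. For randomized algorithms we use expected cost against an oblivious adversary.

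In both problems, a *schedule* is a finite set of times, each costing one.

### 3.1 The Bahncard problem

The events are trips with nonnegative fares. At each time $s$ in the schedule, a card is bought that covers $[s,s+D)$, where $D>0$ is fixed. A covered trip costs $\beta$ times its fare, and any other trip costs its full fare.

### 3.2 Dynamic TCP acknowledgment

The events are requests. At each time in the schedule, an acknowledgment clears all outstanding requests. The schedule also pays latency, which is the integral over time of the number of outstanding requests.

### 3.3 Openings and regret

If $P_1=P_2$, the algorithm can follow an offline optimum. Otherwise, let $t$ be the first time at which they differ. An *opening* is a finite set $H\subseteq[0,t)$. To *play* $H$ is to act at the times in $H$, identify the true instance at time $t$, and complete the schedule as cheaply as possible using times in $[t,\infty)$. Playing $\varnothing$ is called *waiting*.

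Let $O_i$ be the optimal cost of $P_i$. The *regret* $r_i(H)\ge0$ is the cost of playing $H$ on $P_i$, minus $O_i$. Fix an optimal schedule $S_i$ for $P_i$, and split it into its opening $H_i=S_i\cap[0,t)$ and its remainder $F_i=S_i\setminus H_i$. Then $r_i(H_i)=0$. The regrets from copying the wrong optimum are

$$a:=r_1(H_2),\qquad b:=r_2(H_1).$$

## 4 DETERMINISTIC ALGORITHMS FOR BAHNCARD

For $\beta=1$, cards are useless and the optimal consistency is $1=R^*(1)$. So assume $q:=1-\beta>0$.

**Lemma 1 (Swapping).** *We have $a+b\le1$.*

*Proof.* From time $t$ on, each of $H_1,H_2$ covers an initial segment of $[t,t+D)$, possibly empty. By symmetry, assume that the segment of $H_2$ contains that of $H_1$. Serve

$$P_1\ \text{ with }\ H_2\cup F_1,\qquad P_2\ \text{ with }\ H_1\cup\{t\}\cup F_2,$$

and compare the combined cost with that of $S_1$ and $S_2$. At most one card has been added. The trips before $t$ are common to both instances and are still paid once under $H_1$ and once under $H_2$. No trip at or after $t$ has lost coverage. Hence the combined cost is at most $O_1+O_2+1$. □

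Let $T_i$ be the total fare of $P_i$. This is the cost of never buying, so $O_i\le T_i$. If $S_i$ contains a card, then $O_i\ge1+\beta T_i$. Subtracting $\beta O_i$ gives

$$S_i\neq\varnothing\quad\Longrightarrow\quad qO_i\ \ge\ 1+\beta(T_i-O_i)\ \ge\ 1.\tag{1}$$

**Lemma 2 (Waiting).** *If $r:=r_2(\varnothing)>0$, then*

$$qO_2\ge1+\beta r\qquad\text{and}\qquad qO_1\ge\min\{r,1\}.$$

*Proof.* Since $r>0$, we have $H_2\ne\varnothing$. Consider two ways to serve $P_2$ after waiting.

The first is never to buy. This shows $r\le T_2-O_2$, and (1) gives the first claim.

The second is to use $S_2$ with $H_2$ replaced by one card at $t$. This does not increase the number of cards. It loses discounts only on trips before $t$, all of which belong to $P_1$. Thus $r\le qT_1$. Now $qO_1=qT_1\ge r$ if $S_1=\varnothing$, and $qO_1\ge1$ by (1) otherwise. □

### 4.1 Optimal consistency for all discount factors

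Put $\varepsilon:=R^*(\beta)-1=\frac q2\big(\sqrt{(1+\beta)^2+4}-(1+\beta)\big)$. This is the positive root of

$$\varepsilon^2+(1+\beta)q\,\varepsilon=q^2.\tag{2}$$

**The algorithm.** Call an opening $H$ *good* if $r_i(H)\le\varepsilon O_i$ for both $i$. Play the first good opening among $H_1,H_2,\varnothing$.

**Theorem 3.** *One of $H_1,H_2,\varnothing$ is good. Hence the algorithm is $R^*(\beta)$-consistent.*

*Proof.* Suppose that none is good. The failure of $H_2$ and $H_1$ means that $a>\varepsilon O_1$ and $b>\varepsilon O_2$. By Lemma 1,

$$1>\varepsilon O_1+\varepsilon O_2.$$

Waiting fails too, say on $P_2$, so $r:=r_2(\varnothing)>\varepsilon O_2$. Lemma 2 gives $qO_1\ge\min\{r,1\}\ge\varepsilon O_2$, and then

$$qO_2\ \ge\ 1+\beta r\ >\ \varepsilon O_1+(1+\beta)\varepsilon O_2\ \ge\ \Big(\frac{\varepsilon^2}{q}+(1+\beta)\varepsilon\Big)O_2\ \overset{(2)}{=}\ qO_2,$$

a contradiction. □

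The proofs use only the completions $F_i$, $\{t\}\cup F_i$ and $\varnothing$ on $P_i$, so the algorithm may restrict itself to these. It then needs just the two offline optima and the costs of a constant number of explicit schedules.

### 4.2 Matching lower bound

**Theorem 4.** *No deterministic Bahncard algorithm has consistency below $R^*(\beta)$.*

*Proof.* Fix $u>0$. Let $P_1$ be one trip of fare $x=1/(q+u)$ at time $0$. Let $P_2$ add a trip of fare $1/q$ at time $D/2$. Then $O_1\le x$. Since $1+\beta/q=1/q$, buying at time $0$ shows $O_2\le\beta x+1/q$.

A deterministic algorithm treats the first trip identically on both instances. If it covers that trip, its ratio on $P_1$ is at least

$$\frac{1+\beta x}{x}=1+u.\tag{3}$$

If it does not, then on $P_2$ it pays $x$ and at least $1/q$ more, with or without a card. Its ratio on $P_2$ is then at least

$$\frac{x+1/q}{\beta x+1/q}=1+\frac{q^2}{u+(1+\beta)q}.\tag{4}$$

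For $u=\varepsilon$, both bounds equal $1+\varepsilon$ by (2). □

This completes the proof of the main theorem.

## 5 DETERMINISTIC ALGORITHMS FOR DYNAMIC TCP ACKNOWLEDGMENT

If one prediction is empty, then no request precedes $t$ and waiting is optimal on both. So assume that both are nonempty, which gives $O_1,O_2\ge1$.

### 5.1 Swapping and waiting

**Lemma 5 (Swapping).** *We have $a+b\le1$.*

*Proof.* Each opening leaves a suffix of the requests released before $t$ outstanding. By symmetry, assume that the suffix left by $H_2$ is contained in the one left by $H_1$. Use the two schedules from Lemma 1. At most one acknowledgment has been added, and the combined latency before $t$ is unchanged. From $t$ on, neither backlog exceeds the corresponding backlog under $S_i$. □

The predictions differ at $t$, so at least one has a request at $t$. Label them so that $P_2$ does.

**Lemma 6 (Waiting).** *If $O_1,O_2<2$ and $a>0$, then $O_1+a\le O_2$.*

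*Proof.* Each $S_i$ is a single acknowledgment, sent no earlier than the last request of $P_i$. Hence $H_2=\varnothing$. Since $a>0$, we must have $H_1\ne\varnothing$, so all requests of $P_1$ precede $t$. They therefore belong to $P_2$, where $S_2$ delays them until at least $t$. Thus waiting and acknowledging at $t$ serves $P_1$ at cost at most $O_2$. □

### 5.2 An algorithm with optimal consistency

**Theorem 7.** *Playing whichever of $H_1,H_2$ has the smaller worst-case ratio on $P_1,P_2$ is $\sqrt2$-consistent.*

*Proof.* Otherwise $a>(\sqrt2-1)O_1$ and $b>(\sqrt2-1)O_2$. Lemma 5 gives $O_1+O_2<\sqrt2+1$, so both optima are below $\sqrt2$. Lemma 6 then gives $O_2\ge O_1+a>\sqrt2\,O_1\ge\sqrt2$, a contradiction. □

The lower bound and its proof are those of Anonymous (2027).

**Theorem 8.** *No deterministic algorithm for dynamic TCP acknowledgment has consistency below $\sqrt2$.*

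*Proof.* Let $P_1$ be one request at time $0$, and let $P_2$ add a request at time $t=\sqrt2-1$. Then $O_1=1$ and $O_2=\sqrt2$. An algorithm that acknowledges before $t$ pays at least $2$ on $P_2$. Any other pays at least $\sqrt2$ on $P_1$. □

## 6 CLOSING REMARKS

For any given pair of predictions, swapping alone achieves ratio at most $1+1/(O_1+O_2)$ in both problems. The worst cases are therefore pairs with small optimal costs, and the two problems have different constants because waiting behaves differently on such pairs. With more than two predictions there may be several divergence times, and our argument does not settle that case.

## A RANDOMIZED CONSISTENCY BOUNDS

**Theorem 9.** *The optimal randomized consistency is $4/(3+\beta)$ for Bahncard and $(1+\sqrt2)/2$ for dynamic TCP acknowledgment.*

As before, we set aside the trivial cases of $\beta=1$ and of an empty TCP prediction.

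### A.1 Upper bounds

If $a=0$ or $b=0$, one opening is optimal on both predictions. Otherwise, put

$$Z:=\frac{O_1}{a}+\frac{O_2}{b}.$$

Play $H_2$ with probability $O_1/(aZ)$ and $H_1$ with probability $O_2/(bZ)$. The expected regret on $P_i$ is $O_i/Z$, so the ratio is $1+1/Z$. It remains to bound $Z$ from below. We use $a+b\le1$ and AM–GM throughout.

**Bahncard.** If both $S_i$ contain a card, then (1) gives $qZ\ge1/a+1/b\ge4\ge3+\beta$. Otherwise, say $S_1=\varnothing$. Then $b=r_2(\varnothing)$, so Lemma 2 gives $qO_1\ge b$ and $qO_2\ge1+\beta b\ge a+(1+\beta)b$. Hence

$$qZ\ \ge\ \frac ba+\frac ab+1+\beta\ \ge\ 3+\beta.$$

In both cases the ratio is at most $1+q/(3+\beta)=4/(3+\beta)$.

**Dynamic TCP acknowledgment.** If $O_1\ge2$, then $Z\ge(a+b)(2/a+1/b)\ge3+2\sqrt2$, and symmetrically if $O_2\ge2$. Otherwise, $O_1\ge1\ge a+b$, and Lemma 6 gives $O_2\ge2a+b$. Hence

$$Z\ \ge\ 2+\frac ba+\frac{2a}{b}\ \ge\ 2+2\sqrt2.$$

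In all cases the ratio is at most $1+1/(2+2\sqrt2)=(1+\sqrt2)/2$.

### A.2 Matching lower bounds

Suppose that, for some pair of predictions and some $u,v>0$, every deterministic algorithm has ratio at least $1+u$ on $P_1$ or at least $1+v$ on $P_2$. For a randomized algorithm, let $\pi$ be the probability that its random bits lead to the first alternative. Its expected ratios are at least $1+\pi u$ on $P_1$ and $1+(1-\pi)v$ on $P_2$. The larger of these is at least $1+uv/(u+v)$.

For Bahncard, take $u=q$ in (3) and (4). Then $v=q/(2+\beta)$, and the bound is $4/(3+\beta)$. For dynamic TCP acknowledgment, the pair in Theorem 8 has $u=v=\sqrt2-1$, and the bound is $(1+\sqrt2)/2$. □
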